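\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}

\title{Does Faster Sampling Help in Bandit Linear Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit control of a known linear plant that is sampled with period $h$ over a physical horizon $T$. The costs are strongly convex, smooth and adversarial, with H\"older regularity $s$. For every controllable plant, and up to logarithmic terms, we show that the minimax regret is $h^{(s-r+1/2)_+}\sqrt T$, where $r$ is the controllability index. Thus, if $s>r-1/2$, fast sampling gives polylogarithmic regret, as under full information. If $s<r-1/2$, no sampling rate improves on $\sqrt T$. This threshold holds for arbitrary bounded disturbances, and the rate holds once they have regularity $(s-r-1/2)_+$. We also determine the rate when the cost is measured with noise. Our algorithm estimates gradients from short input pulses, without waiting for the plant to mix.
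\end{abstract}

\section{Introduction}

In online control, a learner regulates a dynamical system while an adversary chooses the costs. Under bandit feedback the learner sees only the cost it pays, so it has to perturb the system to learn in which direction to improve. This is expensive. For strongly convex and smooth costs, full information allows polylogarithmic regret \cite{AHS,Sim}, whereas the optimal regret under bandit feedback grows as the square root of the horizon.

The bandit rate was obtained by Cassel and Koren \cite{CK}, with an algorithm built on waiting. It holds each perturbed policy for a mixing time, learns from the last cost observed, and discards the others. Now, linear systems usually arise by sampling a physical plant with some period $h$:
\begin{equation}\label{eq:dyn}
x_{t+1}=x_t+h\,(Ax_t+Bu_t+w_t),
\end{equation}
with state $x_t\in\R^d$, input $u_t\in\R^k$ and disturbance $w_t\in\R^d$. A mixing time then lasts about $1/h$ rounds, so with fast sampling nearly all the feedback is discarded.

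Is there anything to learn from the discarded feedback? That is, for a given plant and physical horizon $T$, does sampling faster reduce regret? Without dynamics it does: $T/h$ rounds of weight $h$ give regret about $h\sqrt{T/h}=\sqrt{hT}$. A state, however, can only be moved quickly by a large input. As far as we know, this question has not been studied.

\paragraph{Contributions.}
We answer it for every controllable plant. Two numbers matter. One is the H\"older regularity $s\ge0$ of the cost, where $s=0$ allows unrelated costs in different rounds. The other is the \emph{controllability index}
\[
r=\min\{j:\operatorname{rank}[B,AB,\dots,A^{j-1}B]=d\}.
\]
Up to logarithmic factors and an additive polylogarithmic term, the minimax regret is
\[
h^{(s-r+1/2)_+}\sqrt T .
\]
For example, costs that are Lipschitz in time allow regret $\sqrt{hT}$ on a fully actuated plant ($r=1$), but force $\sqrt T$ on a double integrator ($r=2$) at every sampling rate. With $s=2$ the double integrator also attains $\sqrt{hT}$. For unrestricted costs, no controllable plant gains from faster sampling, which justifies the waiting in \cite{CK}. If each measurement carries noise of variance $\nu^2\le1$, the formula holds with $h$ replaced by $\max\{h,(\nu^2h)^{1/(2s+1)}\}$, and the threshold stays at $s=r-1/2$.

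The exponent comes from the following tradeoff. An input pulse of size $\delta$ and duration $\tau$ moves the state by $\delta\tau^r$ in the least accessible direction. The unperturbed cost can be interpolated across the pulse with error $\tau^s$. Averaging $1/\tau$ pulses with random signs therefore estimates the gradient to within $\tau^{s-r+1/2}/\delta$. We turn such estimates into a regret bound by a reduction whose constants do not depend on $h$. For the lower bound, we hide the response to \emph{every} adaptive input behind a random drift of the cost.

We first treat disturbances that have one derivative fewer than the costs, which is no restriction for $s\le1$. We then lower their regularity to $(s-r-1/2)_+$. In particular, arbitrary bounded disturbances have the same threshold, and the same rate for $s\le r+1/2$.

\paragraph{Related work.}
Bandit linear control was introduced in \cite{CK,GHH}. Square-root regret was extended to semi-adversarial and adversarial disturbances for quadratic costs in \cite{SNH,SSNH}, and then to all strongly convex smooth costs by Sun and Lu \cite{SL}. Ghai et al.\ \cite{Ghai} explore in the input space instead of the policy space. These results allow arbitrary variation of the costs, so by our lower bound their guarantees cannot fall below order $\sqrt{T/\log T}$ as $h\to0$. Under full information, continuous-time plants are studied in \cite{Li}, and the dependence on the mixing time in \cite{Xu}. The controllability index governs the hardness of learning \emph{unknown} systems \cite{Tsi}; here it sets the exponent for a known one.

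Probing a plant with a dither and filtering out the drift of the cost is the method of extremum seeking \cite{KW}, including variants whose dither is faster than the plant \cite{MM}. Related devices in zeroth-order optimization are residual feedback \cite{ZZJZ} and high-pass filtering \cite{CTL}. Our estimator belongs to this family. The energy cost of fast steering is due to Seidman \cite{Sei}, and we use a discrete version of it. Our policy update adapts the Newton steps of \cite{HAK,Sim}, trades memory for delay as in \cite{FS}, and handles delay by interleaving \cite{WO}. Our lower bound develops the stateless constructions of \cite{Sha,WBT}, which hide a small linear term behind independent offsets.

\section{Preliminaries}

\subsection{Problem Setup: Sampled Bandit Linear Control}

Let $n=1/h$ be a power of two, let $T\ge2$ be an integer, and put $N=nT$. The matrices in \eqref{eq:dyn} are known, $x_0=0$, and we write $z=(x,u)$. An oblivious adversary fixes $c:[0,T]\times\R^{d+k}\to\R$ and $w:[0,T]\to\R^d$. Let $c_t=c(th,\cdot)$ and $w_t=w(th)$. In round $t=0,\dots,N-1$:
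\begin{enumerate}[nosep,label=(\arabic*)]
\item The learner picks $u_t$, and the state moves according to \eqref{eq:dyn};
\item The learner sees $x_{t+1}$, and hence $w_t$;
\item The learner sees $y_t=c_t(z_t)+\nu\varepsilon_t$, where the $\varepsilon_t$ are independent standard Gaussians and $\nu\in[0,1]$.
\end{enumerate}
The protocol of \cite{CK} is the case $h=1$, $\nu=0$. For $\kappa\ge1$ and $\gamma\in(0,1)$, we compete with the controllers $u=-Kx$ in
\[
\cK=\bigl\{K:\ \|K\|\le\kappa,\ \ \|(I+A-BK)^j\|\le\kappa^2(1-\gamma)^j\ \text{ for all }j\ge0\bigr\}.
\]
This class does not depend on $h$, and it contains the $(\kappa,\gamma)$-strongly stable controllers of the system at $h=1$. Expanding $((1-h)I+h(I+A-BK))^j$ gives
\begin{equation}\label{eq:stab}
\|(I+h(A-BK))^j\|\le\kappa^2(1-\gamma h)^j\qquad(K\in\cK).
\end{equation}
With $z^K_t$ the trajectory of $K$, the regret in physical units is
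\[
\Reg(T,h)=\sup_{K\in\cK}\E\Bigl[h\sum_{t=0}^{N-1}\bigl(c_t(z_t)-c_t(z_t^K)\bigr)\Bigr].
\]

For $q>0$, the norm $\|f\|_{C^q}$ is the least common bound on the partial derivatives of $f$ of orders $0,\dots,\lceil q\rceil-1$ and on the H\"older constants, with exponent $q-\lceil q\rceil+1$, of the highest ones. We let $\|f\|_{C^0}=\sup\|f\|$, with no continuity required.

\paragraph{Assumptions.}
For known $\beta\ge\alpha>0$, $L,W>0$ and $s,p\ge0$:
\begin{enumerate}[nosep]
\item (System) $(A,B)$ is controllable with index $r$, and some $K_0\in\cK$ is given;
\item (Curvature) each $c_t$ is $\alpha$-strongly convex and $\beta$-smooth;
\item (Cost regularity) $\|c\|_{C^s}\le LD^2$ on $[0,T]\times\{\|z\|\le D\}$, for every $D\ge1$;
\item (Disturbances) $\|w\|_{C^p}\le W$.
\end{enumerate}
We write $C$ for positive constants that depend only on $A,B,\kappa,\gamma,\alpha,\beta,L,W,s,p$, and never on $h,T,\nu$. We do not claim that they are polynomial in these parameters. The notation $X\lesssim Y$ means $X\le C(\log 2T)^CY$. Throughout, $h\le h_0$ for a small enough $h_0=h_0(A,B,s)$.

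\subsection{Filtered Disturbance-Action Policies}

A disturbance-action policy \cite{ABHKS} would need at least $1/h$ lags. We replace the lags by a cascade of low-pass filters, known as a gamma filter \cite{dVP}:
\[
w^{[0]}_t=w_t,\qquad w^{[j]}_0=0,\qquad w^{[j]}_{t+1}=(1-h)w^{[j]}_t+hw^{[j-1]}_t\quad(j\ge1).
\]
Let $H=\lceil\gamma^{-1}\log T\rceil$ and
\[
v_t(M)=\sum_{j=1}^HM^{[j]}w_t^{[j]},\qquad
\cM=\bigl\{M:\ \|M^{[j]}\|\le2\kappa^3(1-\gamma)^{j-1},\ 1\le j\le H\bigr\}.
\]
\emph{Block} $b\in\{0,\dots,T-1\}$ consists of the rounds $bn,\dots,(b+1)n-1$. A bold letter with subscript $b$ denotes the restriction of a sequence to block $b$. Such restrictions carry the inner product $h\sum_t\ip{f_t}{f'_t}$, and $M$ carries the Frobenius inner product. Let $\Omega_b$ be the linear map $M\mapsto\bv_b(M)$. It depends only on the disturbances, and $\|\Omega_b\|^2\le HW^2$.

Given $M_0,\dots,M_{T-1}\in\cM$, the \emph{nominal trajectory} $\bar z_t$ is the solution of \eqref{eq:dyn} with $\bar u_t=-K_0\bar x_t+v_t(M_b)$ in block $b$. Put $g_t=\nabla c_t(\bar z_t)$ and $v^K_t=(K_0-K)x_t^K$.

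\begin{lemma}\label{lem:dap}
For every $K\in\cK$:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\|\bar z_t\|,\|z^K_t\|,\|g_t\|\le C$, and some fixed $M_K\in\cM$ has $\|v_t(M_K)-v_t^K\|\le C/T$ for all $t$;
\item $\bar\bz_b-\bz_b^K=\sum_{i=0}^bG_i(\Omega_{b-i}M_{b-i}-\bv^K_{b-i})$, for known linear maps with $\|G_i\|\le Ce^{-\gamma i}$;
\item on any interval $I$ of rounds within a block, $\bar z_t$ varies by $\lesssim h|I|$, and $c_t(\bar z_t)$ differs by $\lesssim(h|I|)^q$ from a polynomial in $t$ of degree less than $q=\min\{s,p+1\}$ (the zero polynomial if $q=0$).
\end{enumerate}
\end{lemma}

\subsection{Pulses}

Call a solution of \eqref{eq:dyn} with $w=0$ \emph{homogeneous}.

\begin{lemma}\label{lem:steer}
Let $r\le\ell\le n$. For any states $x,x'$ there is a homogeneous trajectory from $x$ to $x'$ in $\ell$ rounds, linear in $(x,x')$, on which $\|z_t\|\le C(\ell h)^{-r}(\|x\|+\|x'\|)$.
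\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. While the input is held constant, a homogeneous trajectory satisfies $z_{t+1}=\Phi z_t$, where
\[
\Phi=I+h\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad \|\Phi^i\|\le C\quad\text{for }|i|\le n .
\]
Let $I=[t_0,t_0+\ell)$ and $\xi\in\R^{d+k}$. The \emph{pulse on $I$ with value $\xi$} steers from $0$ to the state part of $\xi$ in the $\ell$ rounds before $I$, holds the input part of $\xi$ during $I$, and steers back to $0$ in the $\ell$ rounds after $I$. It is linear in $\xi$, equals $\Phi^{t-t_0}\xi$ on $I$, and is bounded by $C(\ell h)^{-r}\|\xi\|$.

\section{Algorithm and Main Results}

Define
\[
\tau=\max\bigl\{h,(\nu^2h)^{1/(2s+1)}\bigr\},\qquad \sigma=\tau^{(s-r+1/2)_+}.
\]

\begin{theorem}\label{thm:upper}
Suppose $p\ge s-1$. Let $P$ be the least power of two with $P\ge s+2$. Let $\ell$ be the power of two in $[r,n/(2P)]$ nearest to $\tau/h$ if $s>r-1/2$, and let $\ell=n/(2P)$ otherwise. Then Algorithm~\ref{alg} with $\delta^2=\sigma/\sqrt T$ satisfies
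\[
\Reg(T,h)\lesssim1+\sigma\sqrt T .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose $\cK$ has nonempty interior and $L\ge7\alpha$. For every algorithm there are a cost and a constant disturbance, satisfying Assumptions 2--4, such that
\[
\Reg(T,h)\ge\frac{\sigma\sqrt T}{C\Lambda}-C,\qquad
\Lambda=\begin{cases}\sqrt{\log T}&\text{if }s\ne r-1/2,\\ \log^{3/2}(T/h)&\text{if }s=r-1/2.\end{cases}
\]
\end{theorem}

The interior of $\cK$ contains every controller that is $(\kappa',\gamma')$-strongly stable at $h=1$ with $\kappa'<\kappa$ and $\gamma'>\gamma$. We prove the theorems in Sections~\ref{sec:analysis} and~\ref{sec:lower}, and weaken the condition on $p$ in Section~\ref{sec:ext}. The algorithm combines a dither, an estimator and a policy update.

\begin{enumerate}[label=(\arabic*)]
\item \emph{The dither.} Split each block into \emph{frames}, each made of $2P$ \emph{segments} of $\ell$ rounds. Draw independent modes $\vartheta_0,\dots,\vartheta_T$ uniformly from $\{1,\dots,2P,\text{idle}\}$. If $1\le b<T$ and $\vartheta_b\ne\text{idle}$, place a pulse on segment number $\vartheta_b$ of every frame in block $b$. Its value is $\rho\xi$, where $\rho=\delta(\ell h)^r$ and each pulse has an independent uniform $\xi\in\{\pm1\}^{d+k}$. Let $\Delta_t=(\Delta^x_t,\Delta^u_t)$ be the sum of all pulses. We play $\bar u_t+\Delta^u_t$, so $z_t=\bar z_t+\Delta_t$.

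\item \emph{The estimator.} The \emph{comb} of round $t$ is the set of $P$ rounds in its frame that are congruent to $t$ modulo $2\ell$. Let $\lambda_{tt'}$ be the Lagrange weights that recover the value at $t$ of a polynomial of degree at most $P-2$ from its values on the rest of the comb. For $t$ in block $b$, let $\cE_t$ be the event that $t$ lies in segment number $\vartheta_b$ and $\vartheta_{b-1}=\vartheta_{b+1}=\text{idle}$. Its probability is $\pi_0=(2P+1)^{-3}$. With $\xi$ the sign vector of that segment, set
\begin{equation}\label{eq:est}
R_t=y_t-\sum_{t'}\lambda_{tt'}y_{t'},\qquad
\hat g_t=\frac{\mathbf 1[\cE_t]}{\pi_0\rho}\,R_t\,(\Phi^\top)^{-(t\bmod\ell)}\xi .
\end{equation}
We put $\hat\bg_b=0$ for $b=0$ and for $b\ge T$.

\item \emph{The update.} Let $m=H+3$, $\mu=\alpha/(8\kappa^2)$ and $S_b=S_{b-m}+\Omega_b^*\Omega_b$, with $S_b=I$ for $b<0$. Writing $\Pi^{S}_\cM$ for projection onto $\cM$ in the norm $\|\cdot\|_S$, set
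\begin{equation}\label{eq:update}
\hat\nabla_b=\Omega_b^*\sum_{i=0}^HG_i^*\hat\bg_{b+i},\qquad
M_{b+m}=\Pi_\cM^{S_b}\bigl[M_b-\mu^{-1}S_b^{-1}\hat\nabla_b\bigr].
\end{equation}
The adjoints are computed by a backward linear recursion, and the projection is a convex program in $dkH$ variables.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Bandit Control by Pulses}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} controller $K_0$, comb size $P$, segment length $\ell$, amplitude $\delta$
\State Draw the dither $\Delta$ and set $M_0=\dots=M_{m-1}=0$
\For{$b=0,\dots,T-1$}
  \For{$t$ in block $b$}
    \State Play $u_t=-K_0\bar x_t+v_t(M_b)+\Delta_t^u$
    \State Observe $x_{t+1}$ and $y_t$; recover $w_t$; update $\bar x_{t+1}$ and the filters
  \EndFor
  \State Compute $\hat\bg_b$ by \eqref{eq:est}
  \If{$b\ge H$} compute $M_{b+3}$ by \eqref{eq:update} with index $b-H$
  \EndIf
\EndFor
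\end{algorithmic}
\end{algorithm}

\section{Control with Noisy Gradients}

We first bound the regret of the nominal trajectory in terms of the quality of the gradient estimates.

\subsection{Setup}

Let $(\cF_b)$ be a filtration such that $M_b$ is $\cF_b$-measurable. We say that the estimates have \emph{bias} $\epsilon_0$ and \emph{weak variance} $V$ if, for $1\le b<T$ and every deterministic sequence $\phi$ on block $b$,
\[
\|\E[\hat\bg_b\mid\cF_b]-\bg_b\|\le\epsilon_0,\qquad
\E\ip{\hat\bg_b}{\phi}^2\le V\|\phi\|^2 .
\]
The second condition is much weaker than a bound on $\E\|\hat\bg_b\|^2$, because it lets the errors of different pulses cancel. This cancellation accounts for the $1/2$ in the threshold.

\subsection{The Reduction}

\begin{theorem}\label{thm:red}
With such estimates, the update \eqref{eq:update} guarantees for every $K\in\cK$ that
\[
\E\Bigl[h\sum_t\bigl(c_t(\bar z_t)-c_t(z_t^K)\bigr)\Bigr]\lesssim1+V+T\epsilon_0^2 .
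\]
\end{theorem}

\begin{proof}
By strong convexity, the quantity in brackets is at most
\[
\sum_b\ip{\bg_b}{\bar\bz_b-\bz_b^K}-\frac\alpha2\sum_b\|\bar\bz_b-\bz_b^K\|^2 .
\]
Let $\bff_b=\Omega_b(M_b-M_K)$. We have $v_t(M_b)-v^K_t=[K_0\ \ I](\bar z_t-z_t^K)$, so Lemma~\ref{lem:dap}(i) gives $\|\bff_b\|^2\le4\kappa^2\|\bar\bz_b-\bz_b^K\|^2+C/T^2$. By Lemma~\ref{lem:dap}(i,ii), $\bar\bz_b-\bz^K_b$ is within $C/T$ of $\sum_{i\le\min\{b,H\}}G_i\bff_{b-i}$. Redefine $\bg_0=0$, at a cost of $C$, and put $\bg_b=0$ for $b\ge T$. The display is then at most
\begin{equation}\label{eq:lin}
\sum_b\sum_{i=0}^H\ip{\bg_{b+i}}{G_i\bff_b}-\mu\sum_b\|\bff_b\|^2+C .
\end{equation}
Since $\bff_b$ is $\cF_{b+i}$-measurable, replacing $\bg$ by $\hat\bg$ changes the expectation by at most
\begin{equation}\label{eq:bias}
C\epsilon_0\sum_b\E\|\bff_b\|\le\frac\mu2\sum_b\E\|\bff_b\|^2+CT\epsilon_0^2 .
\end{equation}
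The double sum has now become $\sum_b\ip{\hat\nabla_b}{M_b-M_K}$. Projection is nonexpansive, so
\[
\ip{\hat\nabla_b}{M_b-M_K}\le\frac\mu2\bigl(\|M_b-M_K\|_{S_b}^2-\|M_{b+m}-M_K\|_{S_b}^2\bigr)+\frac1{2\mu}\|\hat\nabla_b\|^2_{S_b^{-1}} .
\]
Also $\|M_b-M_K\|^2_{S_b}=\|M_b-M_K\|^2_{S_{b-m}}+\|\bff_b\|^2$. Telescoping along each residue class modulo $m$ gives
\begin{equation}\label{eq:ons}
\sum_b\ip{\hat\nabla_b}{M_b-M_K}\le Cm+\frac\mu2\sum_b\|\bff_b\|^2+\frac1{2\mu}\sum_b\|\hat\nabla_b\|^2_{S_b^{-1}} .
\end{equation}
The terms $\|\bff_b\|^2$ in \eqref{eq:lin}--\eqref{eq:ons} cancel. For the last sum, recall that $\Omega_b$ and $S_b$ are deterministic, and let $e$ run over an orthonormal basis. By Minkowski's inequality and $\sum_i\|G_i\|\le C$,
\[
\E\|\hat\nabla_b\|^2_{S_b^{-1}}
=\sum_e\E\Bigl(\sum_{i=0}^H\ip{\hat\bg_{b+i}}{G_i\Omega_bS_b^{-1/2}e}\Bigr)^2
\le CV\operatorname{tr}(S_b^{-1}\Omega_b^*\Omega_b)
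\le CV\log\frac{\det S_b}{\det S_{b-m}} .
\]
The logarithms sum to at most $m\,dkH\log(1+THW^2)\lesssim1$.
\end{proof}

\section{Analysis}\label{sec:analysis}

The following lemma describes the effect of correlating residuals with random signs. We use it again in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:demod}
Let $I_1,I_2,\dots$ be disjoint sets of at most $\ell$ rounds in one block. Let $\xi_1,\xi_2,\dots$ be independent uniform sign vectors, independent of $\varepsilon$, and let $0<\rho\le1$. Suppose that for $t\in I_j$,
\[
R_t=e_t+\rho\ip{a_t}{\xi_j}+o_t+\nu(U\varepsilon)_t ,
\]
where $e_t,a_t$ and the matrix $U$ are deterministic, $|e_t|\le E$, $\|a_t\|,\|U\|\le C$, and $|o_t|\le C\rho^2$ always. Then $\hat a_t=R_t\xi_j/\rho$ satisfies $\|\E\hat a_t-a_t\|\le C\rho$ and, for every deterministic $\phi$,
\[
\E\Bigl(h\sum_j\sum_{t\in I_j}\ip{\hat a_t}{\phi_t}\Bigr)^2\le C\Bigl(1+\frac{\ell hE^2+\nu^2h}{\rho^2}\Bigr)\|\phi\|^2 .
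\]
\end{lemma}

\begin{proof}
The first claim follows from $\E\xi_j=0$ and $\E\xi_j\xi_j^\top=I$. For the second, we treat the terms of $R_t$ separately. The middle two contribute at most $Ch\sum_t\|\phi_t\|\le C\|\phi\|$ in absolute value. By independence and Cauchy--Schwarz, the contribution of the first has second moment
\[
\frac{h^2}{\rho^2}\sum_j\Bigl\|\sum_{t\in I_j}e_t\phi_t\Bigr\|^2\le\frac{\ell hE^2}{\rho^2}\|\phi\|^2 .
\]
Conditioning on the signs, the contribution of the last has second moment at most $C(h\nu/\rho)^2\sum_t\|\phi_t\|^2=C\nu^2h\|\phi\|^2/\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cF_b$ be generated by the modes and signs of blocks up to $b-2$ and by the measurement noise of blocks up to $b-1$. The parameters $M_0,\dots,M_b$ use only $\hat\bg_0,\dots,\hat\bg_{b-3}$, so they and $\bar\bz_b$ are $\cF_b$-measurable. The dither in block $b$ depends only on the modes and signs of blocks $b-1,b,b+1$, so it is independent of $\cF_b$.

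The dither has mean zero. At most three pulses overlap in any round, so $\|\Delta_t\|\le C\delta$. By smoothness,
\begin{equation}\label{eq:dither}
\E\Bigl[h\sum_t\bigl(c_t(z_t)-c_t(\bar z_t)\bigr)\Bigr]\le CT\delta^2 .
\end{equation}

Now condition on $\cF_b$ and on the modes, and suppose that $\cE_t$ holds. The neighboring blocks place no pulses, and all steering in block $b$ occurs in segments whose number has parity opposite to $\vartheta_b$. Hence $\Delta_{t'}=0$ at every other round $t'$ of the comb of $t$, while $\Delta_t=\rho\Phi^{t\bmod\ell}\xi$. By smoothness, $R_t$ has the form required in Lemma~\ref{lem:demod}, with
\[
e_t=c_t(\bar z_t)-\sum_{t'}\lambda_{tt'}c_{t'}(\bar z_{t'}),\qquad a_t=(\Phi^\top)^{t\bmod\ell}g_t .
\]
The weights are bounded in terms of $P$. The matrix $U$ acts on each comb separately, so $\|U\|\le C$. The weights reproduce polynomials of degree less than $s$, and $p+1\ge s$, so Lemma~\ref{lem:dap}(iii) gives $|e_t|\lesssim(\ell h)^s$.

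Apply Lemma~\ref{lem:demod} to the pulsed segments, with test sequence $\Phi^{-(t\bmod\ell)}\phi_t$, and average over the modes. The factor $1/\pi_0$ cancels the probability of $\cE_t$. We obtain bias $\epsilon_0\le C\rho\le C\delta$ and weak variance
\[
V\lesssim1+\frac{(\ell h)^{2s+1}+\nu^2h}{\delta^2(\ell h)^{2r}}\lesssim1+\frac{\sigma^2}{\delta^2}.
\]
For the last step, if $s>r-1/2$ then $\ell h$ is within a constant factor of $\tau$, and $\nu^2h\le\tau^{2s+1}$. Otherwise $\ell h=1/(2P)$ and $\sigma=1$. Theorem~\ref{thm:red} and \eqref{eq:dither} give $\Reg(T,h)\lesssim1+\sigma^2/\delta^2+T\delta^2=1+2\sigma\sqrt T$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We hide a sign in the direction of the state that is hardest to move quickly. By minimality of $r$, there is a unit vector $e$ with $e^\top A^jB=0$ for $0\le j\le r-2$. Let $K^\circ$ be an interior point of $\cK$, and note that $A-BK^\circ$ is invertible. Take a constant disturbance $w\ne0$ with $\|w\|\le W$, small enough that the equilibrium
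\[
z^\circ=(x^\circ,-K^\circ x^\circ),\qquad x^\circ=-(A-BK^\circ)^{-1}w\ne0,
\]
has norm at most $1$. For any controller, $\tilde z_t=z_t-z^\circ$ is homogeneous. For $\theta=\pm1$ and a small $\epsilon\le1$, let
\[
c^\theta(\cdot,z)=\frac\alpha2\|z-z^\circ\|^2-\theta\alpha\epsilon\ip{e}{x-x^\circ}+\chi(\cdot),
\]
where the drift $\chi$ depends only on time. Since $L\ge7\alpha$, these costs are admissible whenever $\|\chi\|_{C^s}\le\alpha$.

Writing $u_t=-K^\circ x_t+(u_t+K^\circ x_t)$ and using \eqref{eq:stab} and Cauchy--Schwarz, we see that every homogeneous trajectory satisfies
\begin{equation}\label{eq:terminal}
\|x_N\|^2\le C\|x_0\|^2+Ch\sum_{t<N}\|z_t\|^2 .
\end{equation}

The first lemma shows that low regret requires knowing $\theta$.

\begin{lemma}\label{lem:gap}
There is a vector $a$ with $0<\|a\|\le1$, depending only on $A,B,e$, such that for $\epsilon\le1/C$ the following holds. For some $K^\theta\in\cK$, every trajectory satisfies
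\[
h\sum_t\bigl(c^\theta_t(z_t)-c^\theta_t(z_t^{K^\theta})\bigr)\ge\frac\alpha4X^\theta-C,
\qquad X^\theta=h\sum_t\|\tilde z_t-\theta\epsilon a\|^2 .
\]
\end{lemma}

\begin{proof}
Decompose $(e,0)=a+[A\ B]^\top f$ with $a=(a^x,a^u)\in\ker[A\ B]$. If $a=0$, then $B^\top f=0$ and $A^\top f=e$. Thus $f^\top A^jB=0$ for all $j\le r-1$, which forces $f=0$ and $e=0$, a contradiction. So $a\ne0$.

We have $h\sum_t[A\ B]\tilde z_t=x_N-x_0=x_N$. Completing the square, the total cost of any trajectory equals
\[
\frac\alpha2X^\theta-\theta\alpha\epsilon\ip{f}{x_N}
\]
plus a term that does not depend on the trajectory. The trajectory $\tilde z_t-\theta\epsilon a$ is homogeneous, so \eqref{eq:terminal} gives $\|x_N\|\le C(1+\sqrt{X^\theta})$. The display is therefore at least $\alpha X^\theta/4-C$.

Let $x^\theta=x^\circ+\theta\epsilon a^x$ and $K^\theta=K^\circ-\theta\epsilon(a^u+K^\circ a^x)(x^\theta)^\top/\|x^\theta\|^2$. For small $\epsilon$ this controller lies in $\cK$, and its equilibrium is $z^\circ+\theta\epsilon a$. By \eqref{eq:stab}, the display is at most $C$ on its trajectory.
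\end{proof}

The second lemma constructs a drift that masks $\eta_t=\ip{e}{\tilde x_t}$ on every trajectory of low energy.

\begin{lemma}\label{lem:drift}
Suppose $\sigma\sqrt T\ge1$. There are $\sigma_0=\sigma/(C\Lambda)$ and a centered Gaussian process $\chi$, independent of $\varepsilon$, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\|\chi\|_{C^s}\le\alpha$ with probability at least $0.9$;
\item the covariance $\Gamma$ of $(\chi(th)+\nu\varepsilon_t)_{t<N}$ is invertible, and every trajectory satisfies
\[
\eta^\top\Gamma^{-1}\eta\le C\sigma_0^{-2}(1+Y),\qquad Y=h\sum_{t<N}\|\tilde z_t\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N'=N+n-1$, which is odd, and $T'=hN'$. For $|j|<N'/2$, let $\psi_j$ be the real Fourier basis functions on the circle of length $T'$, with frequencies $\omega_j=2\pi j/T'$ (cosines for $j\ge0$ and sines for $j<0$). Their samples form an orthonormal basis for the inner product $h\sum_{t<N'}$. With independent standard Gaussians $\zeta_j$ and $\sigma_0\le\sigma$, set
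\[
\chi=\sigma_0\sum_{|\omega_j|\le\pi/\tau}(1+\omega_j^2)^{-r/2}\zeta_j\psi_j .
\]

(i) Let $\chi_0$ collect the frequencies $|\omega_j|\le1$, and for $i\ge1$ let $\chi_i$ collect those with $2^{i-1}<|\omega_j|\le2^i$. There are at most $C2^iT'$ of them and $\psi_j^2\le2/T'$, so $\chi_i$ has pointwise variance at most $C\sigma_0^22^{i(1-2r)}$. Bernstein's inequality for trigonometric polynomials states that $\|\chi_i^{(l)}\|_\infty\le2^{il}\|\chi_i\|_\infty$. It implies that $\|\chi_i\|_{C^s}\le2\cdot2^{is}\|\chi_i\|_\infty$, and that $\|\chi_i\|_\infty$ is at most twice the maximum of $|\chi_i|$ on a grid of mesh $2^{-i}$. The Gaussian maximal inequality now gives
\[
\E\|\chi\|_{C^s}\le C\sigma_0\sum_{i=0}^{\lceil\log_2(\pi/\tau)\rceil}2^{i(s-r+1/2)}\sqrt{i+\log T}\le\frac{C\sigma_0\Lambda}{\sigma}.
\]
For $s>r-1/2$ we used $\log(1/\tau)\le C\log T$, which follows from $\sigma\sqrt T\ge1$. Markov's inequality proves (i).

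(ii) Extend $\chi(th)+\nu\varepsilon_t$ to all $t<N'$, and call its covariance $\Gamma'$. Its Fourier coefficients are independent, and coefficient $j$ has variance at least $\sigma_0^2(1+\omega_j^2)^{-r}$. This is clear if $|\omega_j|\le\pi/\tau$. Otherwise $\tau>h$, and the measurement noise contributes
\[
\nu^2h=\tau^{2s+1}\ge\sigma^2\tau^{2r}\ge\sigma_0^2(1+\omega_j^2)^{-r}.
\]

Close $\tilde z$ into a periodic homogeneous trajectory by steering from $\tilde x_N$ to $\tilde x_0$ in $n-1$ rounds. By Lemma~\ref{lem:steer} and \eqref{eq:terminal}, the loop has $h\sum_{t<N'}\|\tilde z_t\|^2\le C(1+Y)$. Let $\eta'$ be the corresponding extension of $\eta$, and write $\partial f_t=(f_{t+1}-f_t)/h$. The choice of $e$ gives
\begin{equation}\label{eq:reldeg}
\partial^r\eta'_t=e^\top A^r\tilde x_t+e^\top A^{r-1}B\tilde u_t .
\end{equation}
On the span of $\psi_{\pm j}$, the operator $\partial$ is a rotation scaled by $2|\sin(\omega_jh/2)|/h\ge2|\omega_j|/\pi$. Hence
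\[
\eta^\top\Gamma^{-1}\eta\le\eta'^\top\Gamma'^{-1}\eta'
\le\frac{C}{\sigma_0^{2}}\,h\sum_{t<N'}\bigl((\eta'_t)^2+(\partial^r\eta'_t)^2\bigr)
\le\frac{C(1+Y)}{\sigma_0^{2}},
\]
where the first inequality holds because $\Gamma$ is a principal submatrix of $\Gamma'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\epsilon^2=c_0\sigma_0/\sqrt T$ for a small constant $c_0$. Lemma~\ref{lem:gap} with $\chi=0$ shows that the worst-case regret is at least $-C$. So we may assume $\epsilon^2T\ge1$, and in particular $\sigma\sqrt T\ge1$. Draw $\chi$ from Lemma~\ref{lem:drift}.

After subtracting the known quadratic term, the learner observes
\[
\tilde y_t=-\theta\alpha\epsilon\eta_t+\chi(th)+\nu\varepsilon_t .
\]
Given the learner's random seed, $\eta_t$ is a function of $\tilde y_0,\dots,\tilde y_{t-1}$. For every real $\theta$, the map $\tilde y\mapsto\tilde y+\theta\alpha\epsilon\eta(\tilde y)$ is therefore a triangular, volume-preserving bijection. Thus $\tilde y$ has the probability density
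\[
\varphi_\theta(\tilde y)=\varphi\bigl(\tilde y+\theta\alpha\epsilon\eta(\tilde y)\bigr),
\]
where $\varphi$ is the density of $\mathcal N(0,\Gamma)$. Expanding the quadratic forms gives
\begin{equation}\label{eq:three}
\varphi_1=\sqrt{\varphi_{-1}\varphi_3}\;\exp\bigl(2\alpha^2\epsilon^2\,\eta^\top\Gamma^{-1}\eta\bigr).
\end{equation}

Let $\cA^\theta=\{X^\theta<\epsilon^2\|a\|^2T\}$. The events $\cA^{1}$ and $\cA^{-1}$ are disjoint, since $X^1+X^{-1}=2Y+2\epsilon^2\|a\|^2T$. On $\cA^1$ we have $Y\le4\epsilon^2T$. There, by Lemma~\ref{lem:drift}(ii), the exponent in \eqref{eq:three} is at most $C\epsilon^4T/\sigma_0^2=Cc_0^2\le1/2$. Integrating \eqref{eq:three} over $\cA^1$ and over the seed, Cauchy--Schwarz gives
\[
\mathbf P_1(\cA^1)\le\sqrt{3\,\mathbf P_{-1}(\cA^1)}\le\sqrt{3\bigl(1-\mathbf P_{-1}(\cA^{-1})\bigr)} .
\]
Since $\sqrt{0.6}<0.8$, some $\theta\in\{\pm1\}$ has $\mathbf P_\theta(\cA^\theta)\le0.8$. With probability at least $0.1$, the event $\cA^\theta$ then fails and $\chi$ is admissible. Hence there is a fixed admissible $\chi$ under which $\cA^\theta$ fails with probability at least $0.1$. For this cost, Lemma~\ref{lem:gap} gives $\Reg(T,h)\ge\alpha\|a\|^2\epsilon^2T/40-C$.
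\end{proof}

\section{Extensions to Rougher Disturbances}\label{sec:ext}

If $p<s-1$, the sequence $c_t(\bar z_t)$ can be rougher than the cost itself, and interpolation in time is too inaccurate. The learner knows $\bar z_t$, however, and can interpolate in time and state jointly.

\begin{theorem}\label{thm:ext}
For every $p\ge0$, a variant of Algorithm~\ref{alg} satisfies
\[
\Reg(T,h)\lesssim1+\max\{\sigma,\tau^{p+1}\}\sqrt T .
\]
\end{theorem}

This matches Theorem~\ref{thm:lower} whenever $p\ge s-r-1/2$. It also settles the threshold for arbitrary bounded disturbances ($p=0$). As $h\to0$, the minimax regret becomes at most polylogarithmic in $T$ if $s>r-1/2$, and it stays at $\sqrt T$, up to powers of $\log T$, if $s<r-1/2$. The exact rate for $p<s-r-1/2$ remains open.

\begin{proof}
We may assume $p+1<s$. Let $Q$ be the dimension of the space of polynomials of degree less than $s$ in $1+d+k$ variables. Let $P$ be the least power of two with $P\ge Q+s+2$, choose $\ell$ as before, and let $\delta^2=\max\{\sigma,\tau^{p+1}\}/\sqrt T$. Add a mode \emph{slow}, which places a single pulse with value $\delta\xi$ on the whole block. Now $\pi_0=(2P+2)^{-3}$. The filtration and \eqref{eq:dither} are unaffected.

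In each comb, consider the evaluations at the points $(th,\bar z_t)$ as linear functionals on these polynomials. Among them choose a basis of their span with maximal determinant in absolute value (a barycentric spanner \cite{AK}), and call its rounds \emph{anchors}. There are at most $Q$ anchors. By Cramer's rule, every other evaluation in the comb is a combination of the anchor evaluations with weights $\lambda_{tt'}\in[-1,1]$. These choices are $\cF_b$-measurable, and the learner can compute them at the end of block $b$.

\emph{Rounds that are not anchors.} Use \eqref{eq:est} with these weights. By Lemma~\ref{lem:dap}(iii), the points $(th,\bar z_t)$ of a comb have diameter $\lesssim\ell h$. The weights reproduce the Taylor polynomial of $c$, so $|e_t|\lesssim(\ell h)^s$. As in Section~\ref{sec:analysis}, these estimates have bias at most $C\delta$ and, conditionally on $\cF_b$, weak variance $\lesssim1+\sigma^2/\delta^2$.

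\emph{Anchors.} Let $\lambda_{tt'}$ be the Lagrange weights for interpolation in time from $\lceil s\rceil$ rounds of the comb that are not anchors. Define $R_t$ as in \eqref{eq:est}. Let $\cE'$ be the event that block $b$ is slow and both its neighbors are idle. On $\cE'$, Lemma~\ref{lem:demod} applies to the single set of all anchors in the block, with $n$ in place of $\ell$, with $\delta$ in place of $\rho$, and with
\[
a_t=(\Phi^\top)^{t\bmod n}\Bigl(g_t-\sum_{t'}\lambda_{tt'}(\Phi^\top)^{t'-t}g_{t'}\Bigr).
\]
Here $|e_t|\lesssim(\ell h)^{p+1}$ by Lemma~\ref{lem:dap}(iii). Set
\[
\hat g_t=\frac{\mathbf 1[\cE']}{\pi_0\delta}\,R_t\,(\Phi^\top)^{-(t\bmod n)}\xi+\sum_{t'}\lambda_{tt'}(\Phi^\top)^{t'-t}\hat g_{t'} .
\]
The conditional expectation of $\hat g_t$ is within $C\delta$ of $g_t$. The first term has weak variance $\lesssim1+((\ell h)^{2p+2}+\nu^2h)/\delta^2$. The second is the image of the previous estimates under an $\cF_b$-measurable linear map that acts on each comb separately and has norm at most $C$. It therefore obeys their bound.

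Since $\nu^2h\le\sigma^2$, altogether $\epsilon_0\le C\delta$ and $V\lesssim1+\max\{\sigma,\tau^{p+1}\}^2/\delta^2$. Theorem~\ref{thm:red} and \eqref{eq:dither} finish the proof.
\end{proof}

\appendix
\section{Proofs of the Preliminary Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:dap}}

(i) The filters take convex combinations, so $\|w_t^{[j]}\|\le W$ and $\|v_t(M)\|\le2\kappa^3W/\gamma$ on $\cM$. By \eqref{eq:stab}, $\bar z_t$ and $z_t^K$ are bounded. Convexity and Assumption 3 give $\|\nabla c_t(0)\|\le2L$, so $g_t$ is bounded by smoothness. Next,
\[
x_t^K=\sum_{j\ge1}(I+A-BK)^{j-1}w_t^{[j]},
\]
because both sides vanish at $t=0$ and satisfy $x_{t+1}=(1-h)x_t+h(I+A-BK)x_t+hw_t$. Take $M_K^{[j]}=(K_0-K)(I+A-BK)^{j-1}$. The omitted terms have total norm at most $2\kappa^3W(1-\gamma)^H/\gamma\le C/T$.

(ii) Let $f_t=v_t(M_b)-v_t^K$ for $t$ in block $b$. Then
\[
\bar x_t-x_t^K=h\sum_{t'<t}(I+h(A-BK_0))^{t-1-t'}Bf_{t'},\qquad
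\bar u_t-u_t^K=-K_0(\bar x_t-x_t^K)+f_t .
\]
Grouping by blocks defines the maps $G_i$. By \eqref{eq:stab} and Cauchy--Schwarz, block $b-i$ contributes at most $Ce^{-\gamma i}\|\bff_{b-i}\|$ to the state difference in each round of block $b$. This bounds $\|G_i\|$.

(iii) Call a sequence $f$ on a block \emph{$q$-regular} if for every $t_0$ in the block there is a polynomial $\mathsf p$ of degree less than $q$, with coefficients $\lesssim1$, such that
\[
\|f_t-\mathsf p(\zeta)\|\lesssim\zeta^q,\qquad\zeta=(t-t_0)h,
\]
for all $t\ge t_0$ in the block. For $q=0$ this means that $f$ is bounded. Dropping monomials shows that $q$-regularity implies $q'$-regularity for $q'\le q$. By Taylor's theorem, $w$ is $p$-regular.

If $f$ is bounded and $\partial f_t=(f_{t+1}-f_t)/h$ is $q$-regular, then $f$ is $(q+1)$-regular. Indeed, $f_t=f_{t_0}+h\sum_{i<t-t_0}\partial f_{t_0+i}$. For each integer $l\ge0$, the sum $h\sum_{i<t-t_0}(ih)^l$ is a polynomial in $\zeta$ of degree $l+1$, with coefficients bounded in terms of $l$. The remainders add up to $\lesssim\zeta^{q+1}$.

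Within a block, $Z_t=(\bar x_t,w_t^{[1]},\dots,w_t^{[H]})$ has norm $\lesssim1$ and satisfies $\partial Z_t=A'Z_t+B'w_t$ for fixed matrices of norm $\lesssim1$. So if $Z$ is $q$-regular, it is $(\min\{q,p\}+1)$-regular. Starting at $q=0$ and iterating $\lceil p\rceil+1$ times shows that $Z$, and hence $\bar z$, is $(p+1)$-regular. In particular $\|\bar z_t-\bar z_{t_0}\|\lesssim\zeta$.

The claim about $c_t(\bar z_t)$ is immediate for $s=0$. For $s>0$, replace $c$ by its Taylor polynomial at $(t_0h,\bar z_{t_0})$, with error $\lesssim\zeta^s$. Then replace $\bar z_t$ by its approximating polynomial, with error $\lesssim\zeta^{p+1}$. Finally, drop the monomials of degree at least $\min\{s,p+1\}$. Taking $t_0=\min I$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

Let $F=I+hA$ and $q=\min\{\lfloor\ell/r\rfloor,\lfloor n/(3+3\|A\|)\rfloor\}$, so that $q\ge\ell/C$. The matrix $S=q^{-1}\sum_{i<q}F^i$ commutes with $A$ and satisfies
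\[
\|S-I\|\le e^{1/3}-1<\tfrac12,\qquad AS=\frac{F^q-I}{qh}.
\]
By the definition of $r$, we can write
\[
S^{-r}(x'-F^\ell x)=\sum_{j<r}A^jBe_j,
\]
where the $e_j$ are linear in $(x,x')$ and $\|e_j\|\le C(\|x\|+\|x'\|)$. For $j<r$,
\[
A^jS^r=(qh)^{-j}(F^q-I)^jS^{r-j}=\sum_{i<\ell}a_{ji}F^i ,
\]
since the middle expression is a polynomial in $F$ of degree at most $rq-1<\ell$. The coefficients of $S^{r-j}$ lie in $[0,1/q]$, so $|a_{ji}|\le2^j(qh)^{-j}/q$. Set $u_{\ell-1-i}=h^{-1}\sum_ja_{ji}e_j$. Then
\[
x_\ell=F^\ell x+h\sum_{i<\ell}F^iBu_{\ell-1-i}=F^\ell x+S^r\sum_{j<r}A^jBe_j=x' .
\]
The inputs have norm at most $C(qh)^{-r}(\|x\|+\|x'\|)$. Since $\ell h\le1$, the states have norm at most $C(\|x\|+\max_i\|u_i\|)$. \qed

\end{document}
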